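# On the Deterministic Computation of the Left-Tail of the Sum of Correlated Log-normal Variates

Claude

*Autonomous unpublished manuscript*

## Abstract

Small left-tail probabilities of a sum of $N$ correlated Log-normal variates are needed in wireless communications and in finance. They are usually simulated, because the available deterministic methods lack an error guarantee, require independence, or cost exponentially in $N$. We show that this curse of dimensionality can be removed without random numbers. For every positive definite covariance matrix with diagonal entries at most $\sigma^2$, where $\sigma\ge1$, and for every threshold, a deterministic algorithm computes the probability with relative error $\varepsilon$ at cost $\exp((\sigma\log(N/\varepsilon))^{O(1)})$. The threshold and the conditioning of the covariance matrix contribute only a polylogarithmic factor. The algorithm drives an implicit Langevin scheme with the nodes of a cubature rule, and then inverts the Laplace transform from real arguments. We also prove that the problem is #P-hard when the number of correct digits is part of the input.

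## 1 Introduction

A sum $S$ of $N$ correlated Log-normal random variables models the received power under shadowing in a wireless system, and the value of a basket in the Black–Scholes model. Outage probabilities and values at risk are then governed by $\alpha(\gamma_{th})=P(S\le\gamma_{th})$. This probability is small, so what matters is the relative error with which it is known.

Many deterministic approximations have been proposed since the work of Fenton [17]; see for instance [8]. They come with no bound on the relative error. The asymptotic formulas of [19] for the tail, and of [21] for the Laplace transform, are exact in a limit where $N$ and the covariance matrix are fixed. Product quadrature has a cost exponential in $N$, and we know of no tail guarantee for the sparse grids of [13].

This lack of guarantees is the reason given by Alouini, Ben Rached, Kammoun and Tempone [1] for turning to Monte Carlo methods. Asymptotically optimal estimators were constructed in [3] for independent summands and in [10, 19] for correlated ones. The estimator of [1] has vanishing relative error when a single summand dominates the left-tail. These results concern a fixed $N$. Importance sampling bounds that track $N$ were recently obtained in [30]. Since the event is convex in the Gaussian variables, Markov chain methods also approximate its probability in randomized polynomial time [2].

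Much less is known without randomness. For independent summands, there are convolution methods with relative error bounds [9, 22]. For convex sets given by an oracle, efficient deterministic volume approximation is impossible [6]. Pseudorandom generators for polytopes [20] control the absolute error, which is not informative for rare events. Barvinok [7] computes Gaussian integrals in quasi-polynomial time when they have no zeros in a suitable complex domain of the coupling constant.

The aim of this paper is a deterministic approximation whose accuracy is guaranteed for all correlations and all thresholds. The main result, Theorem 1, gives an algorithm whose output satisfies $|\hat\alpha-\alpha(\gamma_{th})|\le\varepsilon\,\alpha(\gamma_{th})$ and whose cost is at most
$$
\exp\Big(C\big(\sigma\log(N/\varepsilon)\big)^C\Big)\,(\log R)^C. \tag{1}
$$
Here $C$ is an absolute constant and $\sigma^2$ bounds the variances of the Gaussian exponents. The number $R$ bounds the norm of their inverse covariance matrix and the distances from their means to $\log\gamma_{th}$. In the applications above $\sigma$ does not grow with $N$, so the cost is quasi-polynomial in $N/\varepsilon$. As $\gamma_{th}\to0$, it grows only like a power of $\log\log(1/\gamma_{th})$. To our knowledge, no deterministic method with a relative error guarantee and a cost subexponential in $N$ had been published for general correlations. The exponent produced by our proof is very large, so this is a complexity result and not a practical substitute for simulation.

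The proof has two parts. First, a Langevin sampler for the exponentially twisted law is analytic in its driving noise, with bounds that depend on $\sigma$ alone. Its output is therefore insensitive to replacing the noise by a cubature rule of polylogarithmic degree, and this yields the Laplace transform. Driving a diffusion by cubature is due to Lyons and Victoir [26], and quasi-random Langevin schemes were studied in [24]; what is new here is the bound on the degree. Second, the twisted law of $S$ is smooth enough near the threshold to be recovered from polylogarithmically many real values of the transform.

Section 2 fixes the notation and recalls the tools we use. Section 3 computes the Laplace transform. Section 4 inverts it and proves the main theorem. Section 5 gives the hardness result.

## 2 Problem Setting

Let $\mathbf Y\in\mathbb R^N$ be Gaussian with mean $\boldsymbol\mu$ and positive definite covariance matrix $\boldsymbol\Sigma$. Set
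$$
S=\sum_{i=1}^Ne^{Y_i},\qquad \alpha(\gamma_{th})=P(S\le\gamma_{th}),\qquad L(\theta)=\mathbb E\,e^{-\theta S}.
$$
Fix $\sigma\ge1$ and $R\ge2$ such that
$$
\max_i\Sigma_{ii}\le\sigma^2,\qquad \|\boldsymbol\Sigma^{-1}\|\le R,\qquad \max_i|\mu_i-\log\gamma_{th}|\le R. \tag{2}
$$
Subtracting $\log\gamma_{th}$ from each $\mu_i$, we assume that $\gamma_{th}=1$. We write $Y_i=\mu_i+a_i\cdot x$, where $x$ is standard Gaussian in $\mathbb R^N$ and the $a_i$ are the rows of a Cholesky factor of $\boldsymbol\Sigma$. Thus $|a_i|\le\sigma$.

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|_{HS}$ for the Euclidean norm of the entries of a tensor.

### 2.1 Review of Cubature

A cubature rule of degree $K$ on $\mathbb R^d$ is a finitely supported probability measure whose moments up to degree $K$ are those of the standard Gaussian law. Such a rule can be built in $(d+1)^{O(K)}$ operations by recombination [23], one coordinate at a time. At each stage, take the product of the current rule with the $K$-point Gauss–Hermite rule. While there are more than $\binom{d+K}{K}$ nodes, their vectors of monomials are linearly dependent, and moving the weights along the dependence removes a node. All coordinates of the resulting nodes are $O(\sqrt K)$.

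### 2.2 Review of Log-Concave Measures

Let $\pi$ have density proportional to $e^{-U}$, with $U$ convex. We use four standard facts; see [5, 11] for the first three and [25, Section 5] for the last.

**(F1)** (Prékopa–Leindler.) Marginals of log-concave functions are log-concave. For measurable sets $A,B$ and $0<t<1$,
$$
\pi(A)^{1-t}\pi(B)^t\le\exp\Big(-\inf_{x\in A,\,y\in B}\big[(1-t)U(x)+tU(y)-U((1-t)x+ty)\big]\Big).
$$

**(F2)** If $\nabla^2U\succeq\tau I$, a $\sigma$-Lipschitz function exceeds its median by more than $s$ with probability at most $e^{-\tau s^2/(2\sigma^2)}$.

**(F3)** (Brascamp–Lieb.) If $\nabla^2U(x)\succeq H(x)\succ0$, then $\operatorname{var}f\le\mathbb E\,\Gamma(f)$, where $\Gamma(f)=\nabla f^\top H^{-1}\nabla f$.

**(F4)** A log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is at most $1$ everywhere and at least $1/16$ on $[-1/9,1/9]$. It gives mass at most $e^{1-t}$ to the complement of $[-t,t]$.

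We need the following consequence of (F3). If $\ell\ge2$, $f$ has all moments and $\|\Gamma(f)\|_\ell\le b^2$, then
$$
\pi\big(|f-\mathbb Ef|>6\ell b\big)\le e^{-\ell}. \tag{3}
$$
Indeed, let $m_q=\|f-\mathbb Ef\|_q$. Applying (F3) and Hölder's inequality to $|f-\mathbb Ef|^{q/2}$ gives $m_q^2\le m_{q/2}^2+q^2b^2/4$ for $4\le q\le2\ell$. Hence $m_q\le qb$ for the power of two $q\in[\ell,2\ell)$, and Markov's inequality gives (3).

### 2.3 Performance Metrics

We require the relative error bound to hold with certainty. The cost is the number of arithmetic operations, comparisons and evaluations of elementary functions on real numbers. One-dimensional Gauss–Hermite rules are regarded as tabulated.

The cost of optimization is included. We minimize explicit $1$-strongly convex functions on $\mathbb R^N$. Suppose that the minimizer has norm at most $B$, and that the Hessian has norm at most $B$ wherever the function is within $1$ of its minimum. The ellipsoid method [18] then finds a point with gradient of norm at most $\delta$ in $(N\log(B/\delta))^{O(1)}$ operations.

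## 3 Langevin Cubature Approach

Let $\varphi(y)=e^y-1-y$. The mean shift used in [21] reduces $L(\theta)$ to the integral of $e^{-U}$, where
$$
U(x)=\tfrac12|x|^2+V(x),\qquad V(x)=\sum_iu_i\,\varphi(a_i\cdot x),\qquad u_i>0. \tag{4}
$$
In Lemmas 1–4 the sum has at most $N$ terms, and the $a_i$ are any vectors of norm at most $\sigma$. Let $\pi\propto e^{-U}$. Convexity and $U(0)=0$ give $U(x/2)\le U(x)/2$, so
$$
\mathbb E_\pi e^{U/2}\le2^N. \tag{5}
$$

For $0<h\le1$, consider the implicit Langevin scheme
$$
x_0=0,\qquad x_t+h\nabla U(x_t)=x_{t-1}+\sqrt{2h}\,\xi_t,\qquad t=1,\dots,n. \tag{6}
$$
The map $(I+h\nabla U)^{-1}$ is smooth and $(1+h)^{-1}$-Lipschitz. Hence $x_t$ is a smooth function of $\xi=(\xi_1,\dots,\xi_n)\in\mathbb R^d$, where $d=nN$. Put
$$
y_{it}=\log u_i+a_i\cdot x_t,\qquad w_{it}=e^{y_{it}}.
$$
The point $x_t$ minimizes $U(x)+|x-x_{t-1}-\sqrt{2h}\,\xi_t|^2/(2h)$, so $U(x_t)\le U(x_{t-1})+|\xi_t|^2$. Since $e^y\le2\varphi(y)+2$, it follows that
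$$
|x_t|^2\le2|\xi|^2,\qquad w_{it}\le2|\xi|^2+2u_i. \tag{7}
$$

The first lemma is the key estimate. Its bounds involve neither the dimension nor the weights $u_i$. The reason is that the same coefficients $w_{it}$ appear in the nonlinear terms and in the dissipation.

**Lemma 1.** *For $k\ge1$, every unit vector $v$ and $0\le\lambda\le1$, the derivatives with respect to $\xi$ satisfy, at every point,*
$$
\|\nabla^k(v\cdot x_t)\|_{HS}\le k!\,(C\sigma)^k,\qquad \|\nabla^ke^{\lambda y_{it}}\|_{HS}\le k!\,(C\sigma)^ke^{\lambda y_{it}}.
$$

*Proof.* Fix $\xi$. For an array $g=(g_{it})$, let $\|g\|_w^2=h\sum_{i,t}w_{it}g_{it}^2$. Suppose that $z_0=0$ and
$$
z_t-z_{t-1}+hz_t+h\sum_iw_{it}(a_i\cdot z_t+g_{it})a_i=\sqrt{2h}\,\eta_t. \tag{8}
$$
Take the scalar product with $2z_t$. Using $2z_t\cdot(z_t-z_{t-1})\ge|z_t|^2-|z_{t-1}|^2$ and Young's inequality, we get
$$
|z_t|^2-|z_{t-1}|^2+h\sum_iw_{it}(a_i\cdot z_t)^2\le h\sum_iw_{it}g_{it}^2+|\eta_t|^2.
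$$
Summing over $t$ gives
$$
\max\Big\{\max_t|z_t|^2,\ \|(a_i\cdot z_t)\|_w^2\Big\}\le\|g\|_w^2+|\eta|^2. \tag{9}
$$

For a tensor $T$ of order $k$ on $\mathbb R^d$, let $z_t=\langle\nabla^kx_t,T\rangle\in\mathbb R^N$. Let $\beta_k^2$ be the supremum of the left side of (9) over $\|T\|_{HS}\le1$. By duality,
$$
\|\nabla^k(v\cdot x_t)\|_{HS}\le\beta_k,\qquad\|\nabla^ky_{it}\|_{HS}\le\sigma\beta_k.
$$
Differentiating (6) shows that $z_t$ solves (8). For $k=1$ we have $g=0$ and $\eta=T$, so $\beta_1\le1$. For $k\ge2$, Faà di Bruno's formula gives $\eta=0$ and
$$
g_{it}=\sum_{\{B_1,\dots,B_j\},\ j\ge2}\big\langle\nabla^{|B_1|}y_{it}\otimes\cdots\otimes\nabla^{|B_j|}y_{it},\,T\big\rangle.
$$
The sum is over the partitions of $\{1,\dots,k\}$ into at least two blocks, and each factor acts on the positions in its block.

Fix a partition. Let $T_e$ be the slice of $T$ obtained by fixing the indices outside $B_1$ to the multi-index $e$. By the Cauchy–Schwarz inequality, the square of the corresponding term is at most
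$$
\sum_e\big\langle\nabla^{|B_1|}y_{it},T_e\big\rangle^2\ \prod_{l\ge2}(\sigma\beta_{|B_l|})^2.
$$
Multiply by $hw_{it}$ and sum over $i,t$. The first factor contributes at most $\beta_{|B_1|}^2\sum_e\|T_e\|_{HS}^2\le\beta_{|B_1|}^2$. Thus (9) yields
$$
\sigma\beta_k\le\sum_{\{B_1,\dots,B_j\},\ j\ge2}\ \prod_{l=1}^j\sigma\beta_{|B_l|}.
$$
By induction $\sigma\beta_k\le b_k\sigma^k$, where $b(s)=\sum_{k\ge1}b_ks^k/k!$ solves $b=s+e^b-1-b$. The implicit function theorem shows that $b$ and $e^b$ are analytic near $0$, so their $k$th derivatives at $0$ are at most $k!\,C^k$. This proves the first bound. The second follows from Faà di Bruno's formula. ∎

Next we turn derivative bounds into polynomial approximation. We need the approximation in $L^4$, where truncating the Hermite expansion is not stable. The conformal mapping argument below is adapted from work on heat smoothing [16, 28].

**Lemma 2.** *Equip $\mathbb R^d$ with the standard Gaussian law. Suppose that $\|\nabla^kf\|_{HS}\le k!\,\rho^kF$ pointwise for all $k\ge0$, where $\rho\ge1$ and $\|F\|_8\le B$. Then, for every integer $m\ge1$, there is a polynomial $\tilde f$ of degree at most $C(m\rho)^4$ with $\|f-\tilde f\|_4\le3Be^{-m}$.*

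*Proof.* Let $f=\sum_kf_k$ be the Hermite expansion. Put $\mathcal T_zf=\sum_kz^kf_k$ and $\mathcal P_t=\mathcal T_{e^{-t}}$. We have
$$
\sum_kk(k-1)\cdots(k-2m+1)\|f_k\|_2^2=\mathbb E\|\nabla^{2m}f\|_{HS}^2.
$$
Using $1-e^{-tk}\le tk$ and separating $k<4m$ from $k\ge4m$, we obtain
$$
\|(I-\mathcal P_t)^mf\|_2\le t^m\big[(4m)^m+2^m(2m)!\,\rho^{2m}\big]B\le2B(8tm^2\rho^2)^m.
$$
Also $\|(I-\mathcal P_t)^mf\|_8\le2^mB$. Take $t=(32e^3m^2\rho^2)^{-1}$. The inequality $\|\cdot\|_4\le\|\cdot\|_2^{1/3}\|\cdot\|_8^{2/3}$ gives $\|(I-\mathcal P_t)^mf\|_4\le2Be^{-m}$.

The function $f-(I-\mathcal P_t)^mf$ is a combination of $\mathcal P_tf,\dots,\mathcal P_{mt}f$ whose coefficients have total absolute value below $2^m$. It remains to approximate each of these functions within $B(2e)^{-m}$.

By the theorem of Weissler and Epperson [15, 31], in every dimension $\mathcal T_z$ is a contraction of complex $L^4$ whenever $|\arg\frac{1+z}{1-z}|<\pi/3$. Map the unit disc onto this region by
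$$
\frac{1+z(\zeta)}{1-z(\zeta)}=\Big(\frac{1+\zeta}{1-\zeta}\Big)^{2/3},
$$
and expand $\mathcal T_{z(\zeta)}f=\sum_j\zeta^jF_j$. Since $z(0)=0$, each $F_j$ is a polynomial of degree at most $j$, with real coefficients. Cauchy's formula gives $\|F_j\|_4\le B$.

For $s\ge t$, the point $z=e^{-s}$ corresponds to some $\zeta\in(0,1)$ with $1-\zeta\ge\tanh(t/2)^{3/2}\ge c(m\rho)^{-3}$. Truncation at degree $K$ has error at most $B\zeta^K/(1-\zeta)$. This is small enough for $K=C(m\rho)^4$. ∎

A Gaussian approximation says nothing by itself about the finitely many nodes of a cubature rule. We transfer it by writing (6) as a system of quadratic equations. The squared residuals of this system are polynomials, which the rule integrates exactly.

**Lemma 3.** *Let $Q\ge\max(2,N,n,\sigma)$ and $e^{-Q}\le u_i\le Q$. If $\nu$ is a cubature rule on $\mathbb R^d$ of degree at least $C(\sigma\log Q)^4$, then*
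$$
\big|\mathbb E_\nu|x_n|^2-\mathbb E|x_n|^2\big|\le1/Q,
$$
*where the second expectation is taken with Gaussian $\xi$.*

*Proof.* We will choose a large constant $C_1$ and then an integer $J$. Exponents written $O(1)$ depend on neither. Let $z_{itj}=\exp(2^{-j}y_{it})$ for $0\le j\le J$, and consider the expressions
$$
\begin{gathered}
(1+h)x_t+h\sum_i(z_{it0}-u_i)a_i-x_{t-1}-\sqrt{2h}\,\xi_t,\\
z_{it,j-1}-z_{itj}^2\quad(1\le j\le J),\qquad z_{itJ}-1-2^{-J}y_{it}.
\end{gathered}\tag{10}
$$
The first two vanish. The third is $\varphi(2^{-J}y_{it})\le4^{-J}y_{it}^2\max(1,w_{it})$, which by (7) has Gaussian $L^2$ norm at most $4^{-J}Q^{O(1)}$.

By (7) and Lemma 1, we can apply Lemma 2 to the coordinates of $x_t$ and to each $z_{itj}$, with $\rho=C\sigma$, $F=Q^{O(1)}(1+|\xi|^2)$ and $m=2J$. We obtain polynomials $\tilde x_t,\tilde z_{itj}$ of degree at most $C(\sigma J)^4$, with $L^4$ errors at most $4^{-J}Q^{O(1)}$. Put $\tilde x_0=0$ and $\tilde y_{it}=\log u_i+a_i\cdot\tilde x_t$.

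Substitute these polynomials in (10). By Hölder's inequality, the residuals have Gaussian $L^2$ norm at most $4^{-J}Q^{O(1)}$. They have the same norm in $L^2(\nu)$, provided $\nu$ has degree at least $4C(\sigma J)^4$. By Markov's inequality, outside a set of $\nu$-probability at most $Q^{-C_1}$,
$$
\text{all residuals are at most }r:=J4^{-J}B,\qquad|\tilde y_{it}|\le B,\qquad|\tilde z_{it0}|\le B.
$$
Here $B\ge3$ is a power of $Q$ whose exponent depends only on $C_1$.

Work outside this exceptional set, assume $2^J\ge3J^2B$, and omit the indices $i,t$. From $\tilde z_j^2\le|\tilde z_{j-1}|+r$ we get, by induction, $|\tilde z_j|\le(1+r)B^{2^{-j}}$. The third residual then gives $\tilde y\le3\log B$. Hence $e_j=\tilde z_j-\exp(2^{-j}\tilde y)$ satisfies
$$
|e_J|\le r+4^{-J}B^2,\qquad|e_{j-1}|\le2(1+r)B^{3\cdot2^{-j}}|e_j|+r.
$$
The product of the $J$ amplification factors is at most $2^{J+1}B^3$, so $|e_0|\le CJ^22^{-J}B^5$. Therefore $\tilde x_t$ solves (6) up to a defect of size $J^22^{-J}B^5Q^{O(1)}$. Since $(I+h\nabla U)^{-1}$ is $1$-Lipschitz, a bound of the same form holds for $|x_n-\tilde x_n|$.

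Both $x_n$ and $\tilde x_n$ have $L^4(\nu)$ norm $Q^{O(1)}$, by (7) and the exactness of $\nu$. Using the Cauchy–Schwarz inequality on the exceptional set, we find
$$
\|x_n-\tilde x_n\|_{L^2(\nu)}\le Q^{O(1)}\big(Q^{-C_1/4}+J^22^{-J}B^5\big).
$$
Finally, $\mathbb E_\nu|\tilde x_n|^2=\mathbb E|\tilde x_n|^2$, which is within $4^{-J}Q^{O(1)}$ of $\mathbb E|x_n|^2$. Choose $C_1$ large, and then $J=\lceil C\log Q\rceil$ with $C$ large. ∎

The time discretization is handled by the usual synchronous coupling.

**Lemma 4.** *If $M\ge1$, all $u_i\le M$ and $n=\lceil h^{-2}\rceil$, then $\mathbb E_\pi|x|^2\le N$ and*
$$
\big|(\mathbb E|x_n|^2)^{1/2}-(\mathbb E_\pi|x|^2)^{1/2}\big|\le C\sigma^2NM\sqrt h.
$$

*Proof.* Since $x\cdot\nabla V\ge0$, we have $\mathbb E_\pi|x|^2\le\mathbb E_\pi[x\cdot\nabla U]=N$. Also $\|\nabla^2U\|_{HS}\le\sqrt N+2\sigma^2(U+NM)$. By (5), this has $L^2(\pi)$ norm at most $A:=C\sigma^2NM$.

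Let $\bar x$ be the stationary solution of $d\bar x_s=-\nabla U(\bar x_s)\,ds+\sqrt2\,dB_s$, and let $\sqrt h\,\xi_t$ be the increments of the Brownian motion $B_s$. Reversibility and the spectral theorem give $\mathbb E|f(\bar x_s)-f(\bar x_0)|^2\le2s\,\mathbb E_\pi|\nabla f|^2$. Apply this to the coordinates of $\nabla U$. It shows that $\bar x_{th}$ satisfies the recursion in (6) up to a defect of $L^2$ norm at most $h\sqrt{2h}\,A$. Each step contracts by $(1+h)^{-1}$, so
$$
\|x_n-\bar x_{nh}\|_2\le(1+h)^{-n}\sqrt N+\sqrt{2h}\,A.
$$
Since $(1+h)^{-n}\le h$, the claim follows. ∎

These lemmas give a deterministic algorithm for the Laplace transform.

**Proposition 1.** *For $\theta>0$ and $0<\delta\le1/2$, the value $L(\theta)$ can be computed deterministically with relative error $\delta$ at cost*
$$
\exp\big(C\sigma^4\log^5(N\sigma/\delta)\big)\,\big(\log(R+|\log\theta|)\big)^{O(1)}.
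$$

*Proof.* It is enough to achieve relative error $O(\delta)$.

*Step 1: mean shift.* Let $U_\theta(x)=|x|^2/2+\theta\sum_ie^{\mu_i+a_i\cdot x}$ and $R'=R+|\log\theta|$. Evaluating at the point where each term $\theta e^{\mu_i+a_i\cdot x}$ equals $1$ shows that $\min U_\theta\le(NR')^C$. This bounds the minimizer and the Hessian as required in Section 2.3. We can therefore find $\hat x$ with $|\nabla U_\theta(\hat x)|\le\delta/N$. With $u_i=\theta e^{\mu_i+a_i\cdot\hat x}$ and $U$ as in (4),
$$
L(\theta)=(2\pi)^{-N/2}e^{-U_\theta(\hat x)}\int e^{-U(x)-\nabla U_\theta(\hat x)\cdot x}\,dx.
$$
By (5) and $|x|\le1+U(x)$, dropping the linear term changes the integral by a factor $1+O(\delta)$.

*Step 2: extreme weights.* Let $M=(N\sigma/\delta)^C$. Form $U_1$ from $U$ by deleting the terms with $u_i<e^{-M}$, and by replacing $\varphi(y)$ with $y^2/2$ in the terms with $u_i>M$.

The bound (5) holds for both potentials. So each of $e^{-U}$ and $e^{-U_1}$ has all but a fraction $\delta$ of its mass where its own potential is at most $B=2N+2\log(1/\delta)$. On either of these two sets, $|x|\le\sqrt{2B}$, and $|a_i\cdot x|\le2\sqrt{B/u_i}$ when $u_i>M$. Hence, on their union,
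$$
|U-U_1|\le N\big(8B^{3/2}M^{-1/2}+e^{-M+\sigma\sqrt{2B}}\big)\le\delta.
$$
The two integrals thus agree up to a factor $1+O(\delta)$.

The quadratic part of $U_1$ is at least $|x|^2/2$. The linear change of variables that makes it equal to $|x|^2/2$ has a known Jacobian and does not lengthen the remaining $a_i$. We may therefore assume that $e^{-M}\le u_i\le M$.

*Step 3: thermodynamic integration.* For $b\ge1$, let
$$
\mathcal I(b)=\log\int e^{-b|x|^2/2-V(x)}dx.
$$
This function is convex, and $-2\mathcal I'(b)\in[0,N]$ is the second moment of the corresponding probability measure. For $b_1=(N\sigma M/\delta)^C$, Jensen's inequality gives
$$
0\le\tfrac N2\log(2\pi/b_1)-\mathcal I(b_1)\le NM\big(e^{\sigma^2/(2b_1)}-1\big)\le\delta.
$$
A Riemann sum for $\int_1^{b_1}\mathcal I'$ with mesh $\delta/N$ therefore gives $\mathcal I(1)$ within $O(\delta)$, if each second moment is known within $\delta/b_1$.

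Rescaling $x$ turns the measure indexed by $b$ into one of the form (4), with vectors $a_i/\sqrt b$. Lemmas 3 and 4 give its second moment to the required accuracy, with $1/h$ and $Q$ equal to fixed powers of $N\sigma/\delta$. We run (6) at every node of the cubature rule and solve each step to accuracy $Q^{-C}$ as in Section 2.3. These errors at most add up along a run. The total cost of this step is $Q^{O(K)}$ with $K=C(\sigma\log Q)^4$. ∎

## 4 Left-Tail Algorithm Using Laplace Inversion

Inversion from real arguments is ill-posed, but Proposition 1 lets us afford polylogarithmically many digits of $L$. We show that this many digits suffice.

Fix $\theta>0$ and put
$$
w_i(x)=\theta e^{\mu_i+a_i\cdot x},\qquad W=\sum_iw_i=\theta S,\qquad U_\theta(x)=\tfrac12|x|^2+W(x).
$$
In this section, $x$ has the twisted law $\pi_\theta\propto e^{-U_\theta}$. Define
$$
H=I+\nabla^2W,\qquad G=(\nabla W^\top H^{-1}\nabla W)^{1/2}.
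$$
The quantity $G(x)$ measures how fast $W$ varies near $x$ on the natural scale of $\pi_\theta$. If $\max_i|a_i\cdot(x-y)|\le z$, then
$$
e^{-z}\nabla^2W(y)\preceq\nabla^2W(x)\preceq e^z\nabla^2W(y), \tag{11}
$$
and the same holds for $H$. This is self-concordance in the sense of [4]. Throughout, $\ell\ge\log(2N\sigma)$ is an integer larger than a suitable absolute constant.

We first bound $G$ from below at points where $W$ is well above a level that is not too rare. The use of (F1) to find two nearby points follows Maurey [27]. It will be essential that the exponent $3/2$ below is smaller than $2$.

**Lemma 5.** *Let $\Delta\ge\sigma\ell$ and suppose that $\pi_\theta(W\le w)\ge e^{-\Delta^2}$. Then, for every $\rho>0$,*
$$
\pi_\theta\big(W\ge w+\rho,\ G<c\rho\,\sigma^{-1/2}\Delta^{-3/2}\big)\le e^{-\ell}.
$$

*Proof.* Suppose that the set $A$ in question has probability greater than $e^{-\ell}$. Take $t=1/(\sigma\Delta)$, so that $\ell\le t\Delta^2$. By (F1), there are $x\in A$ and $v$ with $W(x+v)\le w$ such that $F(\lambda)=U_\theta(x+\lambda v)$ satisfies
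$$
2t\Delta^2\ge(1-t)F(0)+tF(1)-F(t)=\int_0^1\min\{\lambda(1-t),t(1-\lambda)\}F''(\lambda)\,d\lambda.
$$
Since $F''\ge|v|^2$, we get $|v|\le3\Delta$. For $\lambda\le t$, (11) then gives $F''(\lambda)\ge e^{-3}v^\top H(x)v$. Restricting the integral to $[0,t]$ yields $v^\top H(x)v\le C\sigma\Delta^3$. By convexity,
$$
\rho\le W(x)-W(x+v)\le-\nabla W(x)\cdot v\le C\,G(x)\,\sigma^{1/2}\Delta^{3/2}.
$$
This contradicts $x\in A$ when $c$ is small. ∎

We want to integrate along the direction in which $W$ increases, but this direction depends on $x$. As in stochastic localization [14], we condition on noisy observations of $x$ and read the direction from them. The first observation fixes the metric. Let $\xi',\xi''$ be independent standard Gaussian vectors, independent of $x$, and set
$$
\tau_1=6\sigma^2\ell,\qquad y_1=x+\tau_1^{-1/2}\xi',\qquad Z_1=\max_i|a_i\cdot(x-y_1)|,\qquad H_0=H(y_1),
$$
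$$
g(x)=H_0^{-1/2}\nabla W(x),\qquad B_0=H_0^{-1/2}\nabla^2W(y_1)H_0^{-1/2},\qquad p=\|B_0\|_{HS}.
$$
The number $p$ controls how sensitive $g$ is to noise. The next lemma compares it with $|g|$.

**Lemma 6.** *With probability at least $1-Ce^{-\ell}$, we have $Z_1\le1$ and $p\le C\sqrt{\tau_1}\,(|g(x)|+\ell)$.*

*Proof.* A union bound gives $P(Z_1>1)\le e^{-\ell}$. So, outside a set of values of $y_1$ of probability at most $2e^{-\ell}$, we have $P(Z_1\le1\mid y_1)\ge1/2$. Fix such a $y_1$ and work under the conditional law of $x$. Its potential is $\tilde U(x)=U_\theta(x)+\tau_1|x-y_1|^2/2$. By (F2), $P(Z_1>1+s)\le e^{-3\ell s^2}$, so $\|e^{Z_1}\|_{2\ell}\le C$.

Let $f=|g|$. Since $\nabla^2W\,H^{-1}\nabla^2W\preceq H$, (11) gives $\nabla f^\top H^{-1}\nabla f\le e^{Z_1}$. By (F3) and (3), with probability at least $1-e^{-\ell}$,
$$
\|f\|_2\le\mathbb Ef+C\le f(x)+C\ell.
$$

Now let $s(x)=H_0^{-1/2}\nabla\tilde U(x)$. Integration by parts and (11) give
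$$
\mathbb E[ss^\top]=H_0^{-1/2}\,\mathbb E[\nabla^2\tilde U]\,H_0^{-1/2}\preceq C\tau_1I,\qquad
\mathbb E[gs^\top]=H_0^{-1/2}\,\mathbb E[\nabla^2W]\,H_0^{-1/2}\succeq\frac{B_0}{2e}.
$$
Therefore $p^2/(2e)\le\mathbb E[g^\top B_0s]\le C\sqrt{\tau_1}\,p\,\|f\|_2$, and the claim follows. ∎

We can now show that the part of the law of $W$ that comes from $\{G\ge r\}$ is smooth at nearly the scale $r$.

**Lemma 7.** *Let $r\ge(\sigma\ell)^{-3}$. There is an event $\mathcal G$, determined by $(x,\xi',\xi'')$, such that*
$$
P\big(G(x)\ge r,\ \mathcal G^c\big)\le Ce^{-\ell},\qquad
\big|\mathbb E[e^{\mathrm i\omega W}\mathbf 1_{\mathcal G}]\big|\le Ce^{-\ell}\quad\text{for }|\omega|\ge(\sigma\ell)^8/r.
$$

*Proof.* Let $\tau_2=(\sigma\ell)^{12}$, $y_2=x+\tau_2^{-1/2}H_0^{-1/2}\xi''$ and $Z_2=\max_i|a_i\cdot(x-y_2)|$. Define the following function of $(y_1,y_2)$:
$$
\hat g=H_0^{-1/2}\sum_iw_i(y_2)\exp\Big(-\frac{a_i^\top H_0^{-1}a_i}{2\tau_2}\Big)a_i.
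$$
Given $(x,y_1)$, its mean is $g(x)$. Its Jacobian with respect to $\xi''$ is positive semidefinite and at most $\tau_2^{-1/2}e^{Z_1+Z_2}B_0$, so it has $HS$ norm at most $\tau_2^{-1/2}e^{Z_1+Z_2}p$. As in Lemma 6, $\|e^{Z_2}\|_{2\ell}\le C$.

Apply (F3) and (3) to the Gaussian vector $\xi''$. On $\{Z_1\le1\}$ they give $|\hat g-g(x)|\le C\ell p/\sqrt{\tau_2}$ with conditional probability at least $1-e^{-\ell}$. Moreover, $G(x)\ge r$ and $Z_1\le1$ imply $|g(x)|\ge r/2$. Together with Lemma 6 and the choice of $\tau_2$, this shows that on $\{G\ge r\}$, outside an event of probability $Ce^{-\ell}$,
$$
Z_1\le1,\qquad|\hat g-g(x)|\le|g(x)|/4.
$$
Let $v=H_0^{-1/2}\hat g/|\hat g|$, using a fixed unit vector in place of $\hat g/|\hat g|$ if $\hat g=0$. Then $v^\top H_0v=1$ and $|v|\le1$. On the event just described,
$$
v\cdot\nabla W(x)\ge r/4,\qquad v^\top\nabla^2W(x)\,v\le e. \tag{12}
$$

Now condition on $y_1$, $y_2$ and the line $x+\mathbb Rv$. Let $x_*$ be the mode of the conditional law. Write $x=x_*+tv$ and $f(t)=W(x_*+tv)$. The conditional density of $t$ is proportional to
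$$
\exp\big(-\lambda t^2/2-[f(t)-f(0)-f'(0)t]\big),\qquad\lambda=(1+\tau_1)|v|^2+\tau_2\in[\tau_2,2\tau_2].
$$
The bracket increases with $|t|$ on each side of $0$. Hence $|t|\le t_0:=\sqrt{2\ell/\tau_2}$ except with probability $e^{-\ell}$. Define
$$
\mathcal G=\{f'(0)\ge r/8,\ f''(0)\le4\}.
$$
This event is determined by the conditioning. By (11), it holds whenever (12) holds and $|t|\le t_0$. This proves the first assertion.

On $\mathcal G$, the entire function $f$ satisfies $|f''(t)|\le4e^{\sigma|t|}$. So, in the complex disc $|t|\le2t_0$, the bracket has modulus at most $1$ and $\operatorname{Re}f'\ge r/16$. In particular, $\operatorname{Im}f(t)\ge r\operatorname{Im}(t)/16$ in the upper half of the disc.

For $\omega>0$, move the integral of $e^{\mathrm i\omega f(t)}$ against the conditional density from $[-t_0,t_0]$ to height $\lambda^{-1/2}$. The normalizing constant is at least $c\lambda^{-1/2}$. The two vertical sides contribute at most $Ce^{-\ell}$. The horizontal side contributes at most $C\exp(-\omega r/(16\sqrt\lambda))$, which is at most $Ce^{-\ell}$ for $\omega\ge(\sigma\ell)^8/r$. Negative $\omega$ follows by conjugation. ∎

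We are now ready for the main result.

**Theorem 1.** *There are an absolute constant $C$ and a deterministic algorithm with the following property. For every $N$, every mean vector $\boldsymbol\mu$, every positive definite $\boldsymbol\Sigma$, every $\gamma_{th}>0$ and every $0<\varepsilon\le1/4$, the algorithm returns $\hat\alpha$ with*
$$
|\hat\alpha-\alpha(\gamma_{th})|\le\varepsilon\,\alpha(\gamma_{th}).
$$
*Its cost is at most $\exp\big(C(\sigma\log(N/\varepsilon))^C\big)(\log R)^C$, with $\sigma$ and $R$ as in (2).*

*Proof.* For a large absolute constant $C_2$, set
$$
\ell=\lceil C_2\log(N\sigma/\varepsilon)\rceil,\qquad\kappa_0=(\sigma\ell)^{12},\qquad D=\kappa_0^4.
$$
Let $\mathcal E$ be an independent standard exponential variable, and let $T=W+\mathcal E-\theta$. The density of $T$ is
$$
f_T(t)=e^{-t-\theta}\,\alpha(1+t/\theta)/L(\theta).
$$
Since $S$ is a convex function of $x$, (F1) shows that $\alpha$, and hence $f_T$, is log-concave. Let $\Psi(\theta)=\log(e^\theta L(\theta)/\theta)$, a convex function with $\Psi'\le1$. Then
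$$
\alpha(1)=\theta e^{\Psi(\theta)}f_T(0),\qquad\Lambda(\kappa):=\log\mathbb Ee^{-\kappa T}=\Psi((1+\kappa)\theta)-\Psi(\theta)\quad(\kappa>-1). \tag{13}
$$

*Step 1: choice of $\theta$.* We have $\Psi'<0$ on $(0,1]$, $\Psi(1)\le1$, and
$$
\Psi(\theta)\ge\theta/2-\log\theta+\log\alpha(1/2).
$$
The set $\{S\le1/2\}$ contains the ball of radius $1/\sigma$ around the point where all $Y_i$ equal $-\log(2eN)$. Hence $\log(1/\alpha(1/2))\le(N\sigma R)^C$, and $\Psi$ attains its minimum in $[1,\Theta]$ with $\Theta=(N\sigma R)^C$.

Fix a small absolute constant $c_0$. Run a ternary search on $[1,\Theta]$ until the interval is shorter than $c_0/2$. Evaluate $\Psi$ within $c_0/4$ at all endpoints and trial points, using Proposition 1. If the minimizer is ever discarded, convexity shows that the cut point has a value within $c_0/2$ of the minimum. Otherwise the last right endpoint does. So the best evaluated point $\theta$ satisfies $\Psi(\theta)\le\min\Psi+c_0$, which means that $\Lambda\ge-c_0$.

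Let $m$ and $s\ge1$ be the mean and the standard deviation of $T$. By (F4),
$$
\Lambda(b/s)\le-bm/s+Cb^2\qquad(|b|\le1/2). \tag{14}
$$
Taking $b=\pm\sqrt{c_0}$ gives $|m|\le s/20$. Then (F4) and the concavity of $\log f_T$ give
$$
f_T(0)\ge c/s,\qquad|f_T(t)-f_T(0)|\le C|t|/s^2,\qquad P(T\le-s/40)\ge c. \tag{15}
$$

*Step 2: choice of the scale.* We find $\kappa$ for which one of the following holds:

- (a) $\kappa=\kappa_0$ and $\Lambda(\kappa)\le3D$;
- (b) $0<\kappa\le\kappa_0$ and $D\le\Lambda(\kappa)\le3D$.

Evaluate $\Lambda$ within $1$. Accept $\kappa_0$ if the computed value there is at most $5D/2$. Otherwise bisect $[0,\kappa_0]$ until the computed value lies in $[3D/2,5D/2]$. Since $\Lambda'\le\theta$, this takes $O(\log(\kappa_0\Theta))$ steps.

In both cases $1/2\le\kappa s\le CD$. The lower bound is clear in case (a) and follows from (14) in case (b). The upper bound follows from the last inequality in (15). Hence the density $q$ of $Z=\kappa T/\ell$ satisfies
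$$
q(0)\ge c/D,\qquad|q(z)-q(0)|\le C\ell^2|z|,\qquad\mathbb Ee^{-\ell Z}\le e^{3D}. \tag{16}
$$

*Step 3: smoothness near the threshold.* Let $r=\kappa_0/(\kappa(\sigma\ell)^3)$, so that $r\ge(\sigma\ell)^{-3}$. We claim that
$$
\pi_\theta\big(W\ge\theta-8\ell^2/\kappa,\ G<r\big)\le e^{-\ell}. \tag{17}
$$

In case (a), (15) gives $\pi_\theta(W\le\theta-1/40)\ge c$. Lemma 5 with $\Delta=\sigma\ell$ and $\rho=1/80$ proves (17).

In case (b), $\mathbb Ee^{\kappa(\theta-W)}\ge e^D$. So there is $\chi\ge D/2$ with $\pi_\theta(\kappa(\theta-W)\ge\chi)\ge e^{-2\chi}$; otherwise this expectation would be at most $e^{D/2}+1$. Apply Lemma 5 with $\Delta^2=2\chi$, $w=\theta-\chi/\kappa$ and $\rho=\chi/(2\kappa)$. Its lower bound on $G$ is at least
$$
\frac{c\chi^{1/4}}{\kappa\sqrt\sigma}\ge\frac{c\kappa_0}{\kappa\sqrt\sigma}\ge r.
$$
Since $\chi/2\ge8\ell^2$, this proves (17).

Let $\mathcal G$ be the event of Lemma 7 for this $r$. Let $\Xi$ be an independent sum of $\ell$ independent uniform variables on $[0,6\ell/\kappa]$. For $|\omega|\ge\kappa/\ell$,
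$$
\big|\mathbb E[e^{\mathrm i\omega\mathcal E}\mathbf 1_{\mathcal E\ge\Xi}]\big|=\frac{|\mathbb Ee^{(\mathrm i\omega-1)\Xi}|}{|1-\mathrm i\omega|}\le3^{-\ell}.
$$
Put $\mathcal G'=\mathcal G\cup\{\mathcal E\ge\Xi\}$. It is the disjoint union of $\mathcal G$ and $\mathcal G^c\cap\{\mathcal E\ge\Xi\}$. Since $\kappa/\ell\ge(\sigma\ell)^8/r$, Lemma 7 and independence give
$$
\big|\mathbb E[e^{\mathrm i\omega Z}\mathbf 1_{\mathcal G'}]\big|\le Ce^{-\ell}\qquad(|\omega|\ge1). \tag{18}
$$
Outside $\mathcal G'$ we have $\mathcal E\le6\ell^2/\kappa$, so $Z\ge-2\ell$ implies $W\ge\theta-8\ell^2/\kappa$. By (17) and Lemma 7,
$$
P\big(Z\ge-2\ell,\ \mathcal G'^c\big)\le Ce^{-\ell}. \tag{19}
$$

*Step 4: a kernel that recovers $q(0)$.* Define
$$
k(z)=\frac{\sin2z}{\pi z}\,e^{-z^2/(4\ell)}.
$$
Its Fourier transform $\hat k$ is the convolution of $\mathbf 1_{[-2,2]}$ with a centered Gaussian density of variance $1/(2\ell)$. Thus $0\le\hat k\le1$, and $1-\hat k\le e^{-\ell}$ on $[-1,1]$.

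Let $n_\eta$ be the centered Gaussian density with standard deviation $\eta=e^{-\ell/2}$, and let $F=n_\eta-k*n_\eta$. Fourier inversion and (18) give $|\mathbb E[F(Z)\mathbf 1_{\mathcal G'}]|\le Ce^{-\ell}/\eta=C\eta$.

Since $k$ is Lipschitz, $|k-k*n_\eta|\le C\eta$. Hence $|F|\le C/\eta$ everywhere and $|F|\le C\eta$ on $(-\infty,-2\ell]$. By (19), $|\mathbb E[F(Z)\mathbf 1_{\mathcal G'^c}]|\le C\eta$. Finally, (16) gives $|\mathbb En_\eta(Z)-q(0)|\le C\ell^2\eta$. Altogether,
$$
|\mathbb Ek(Z)-q(0)|\le C\ell^2e^{-\ell/2}. \tag{20}
$$

*Step 5: expansion of the kernel in exponentials.* Let $\Upsilon(y)=k(-D\log y)$ and $\Upsilon(0)=0$. This is a smooth function on $[0,2]$. Fix $y\in(0,2]$ and let $z=-D\log y$. On the complex disc of radius $y\ell/D$ around $y$, the argument of $k$ is within $2\ell$ of $z$, so $|\Upsilon|\le e^{6\ell-z^2/(8\ell)}$ there. Cauchy's estimate gives
$$
|\Upsilon^{(\ell)}(y)|\le\ell!\,(D/\ell)^\ell e^{\ell z/D+6\ell-z^2/(8\ell)}\le(CD)^\ell.
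$$

Let $J=\lfloor\ell D/4\rfloor$. By Jackson's theorem [12], some polynomial of degree at most $J$ is within $(\pi/J)^\ell\sup|\Upsilon^{(\ell)}|\le(C/\ell)^\ell$ of $\Upsilon$ on $[0,2]$. Interpolation at Chebyshev points loses a factor $O(\log J)$. It therefore gives an explicit polynomial $\Pi(y)=\sum_{j=0}^Jc_jy^j$ with $|\Pi-\Upsilon|\le e^{-\ell}$ on $[0,2]$.

Since $|\Pi|\le2$ on this interval, the classical growth bounds for polynomials give $\sum_j|c_j|\le C^J$, and $|\Pi(y)|\le2y^{2J}$ for $y\ge2$. Hence, for all $y>0$,
$$
|\Pi(y)-\Upsilon(y)|\le e^{-\ell}+3\cdot2^{-\ell D/2}y^{\ell D}.
$$
Put $y=e^{-Z/D}$ and take expectations. By (16),
$$
\Big|\mathbb Ek(Z)-\sum_{j=0}^Jc_j\,e^{\Lambda(j\kappa/(\ell D))}\Big|\le Ce^{-\ell}. \tag{21}
$$

*Step 6: the output.* The algorithm returns
$$
\hat\alpha=\frac{\kappa\theta}{\ell}\sum_{j=0}^Jc_j\,\frac{e^{\theta_j}\hat L(\theta_j)}{\theta_j},\qquad\theta_j=\theta\Big(1+\frac{j\kappa}{\ell D}\Big),
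$$
where $\hat L$ is computed by Proposition 1 with relative error $\delta=e^{-C_3J}$. By convexity, $\Lambda\le3D$ on $[0,\kappa]$. So, for a large absolute constant $C_3$, replacing $L$ by $\hat L$ changes the sum in (21) by at most $e^{-\ell}$. Since $f_T(0)=\kappa q(0)/\ell$, relations (13), (16), (20) and (21) give
$$
|\hat\alpha/\alpha(1)-1|\le CD\ell^2e^{-\ell/2}\le\varepsilon
$$
when $C_2$ is large.

We have used Proposition 1 a total of $O(J+\log(\kappa_0\Theta))$ times. Each time, the argument lies in $[1,2\kappa_0\Theta]$ and $\log(1/\delta)\le(\sigma\ell)^C$. This gives the stated cost. ∎

## 5 Hardness Result

The cost (1) is not polynomial in the number of correct digits. The next proposition shows that, in the Turing model, no algorithm can be polynomial in that number and in the input size unless all problems in #P are solvable in polynomial time.

**Proposition 2.** *Given rational $\boldsymbol\mu,\boldsymbol\Sigma$ and an integer $b$ in unary, it is #P-hard to compute $\alpha(1)$ with relative error $2^{-b}$. This holds even if all $\Sigma_{ii}=2$ and $\|\boldsymbol\Sigma^{-1}\|\le2$.*

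*Proof.* Counting the $k$-cliques of a graph on $N$ vertices, with $k\le N$ part of the input, is #P-hard [29]. Let $A$ be the adjacency matrix. Take $\boldsymbol\mu=0$ and $\boldsymbol\Sigma=\mathbf 1\mathbf 1^\top+I+\eta A$ with $0\le\eta\le1/(2N)$. Then
$$
\mathbb ES^k=\sum_{i_1,\dots,i_k}\exp\Big(\tfrac12\sum_{l,m=1}^k\Sigma_{i_li_m}\Big)
$$
is a polynomial in $e^\eta$ of degree at most $\binom k2$. Its coefficient of that degree is $k!\,e^{(k^2+k)/2}$ times the number of $k$-cliques. Interpolation at $\eta=j/(2N^3)$, $0\le j\le\binom k2$, recovers this number from $N^{O(1)}$ digits of each moment.

On the other hand,
$$
\mathbb ES^k=\int_{\mathbb R}ke^{kt}\big(1-\alpha(e^t)\big)\,dt.
$$
The Fourier transform of the integrand is $k\,\mathbb ES^{k+\mathrm i\omega}/(k+\mathrm i\omega)$. Its modulus is at most $e^{-\omega^2/2}\,\mathbb ES^k$, because $\log S$ has an independent standard Gaussian summand. By Poisson summation, the trapezoidal rule with step $1/n$ has relative error $O(e^{-2\pi^2n^2})$. The integrand is at most $e^{CN^2-|t|}$, by Markov's inequality for $S^{k+1}$.

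Hence $N^{O(1)}$ values $\alpha(e^t)$ at rational $t$, each with $N^{O(1)}$ digits, determine the moment to the required accuracy. Each such value is an instance of the stated problem with $\boldsymbol\mu=-t\mathbf 1$. ∎

## 6 Conclusion

We have shown that the distribution function of a sum of Log-normal variates with bounded log-variances can be computed deterministically, with a prescribed relative error, at quasi-polynomial cost. No condition on the correlations is needed, and the guarantee holds at every threshold. The cubature rules have a size that depends neither on the rarity of the event nor on the conditioning of the covariance matrix. We have also shown that high-precision evaluation is #P-hard.

Two questions are not settled here. The first is whether the cost can be made polynomial in $N$ and $1/\varepsilon$. The second is whether the dependence on $\sigma$ can be removed. A positive answer to the second would cover all Gaussian orthant probabilities, which arise from $(\beta\boldsymbol\mu,\beta^2\boldsymbol\Sigma)$ as $\beta\to\infty$.

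## References

[1] M.-S. Alouini, N. Ben Rached, A. Kammoun, and R. Tempone. On the efficient simulation of the left-tail of the sum of correlated log-normal variates. *Monte Carlo Methods Appl.*, 24(2):101–115, 2018.

[2] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. In *Proc. STOC*, 1991.

[3] S. Asmussen, J. L. Jensen, and L. Rojas-Nandayapa. Exponential family techniques for the lognormal left tail. *Scand. J. Stat.*, 43(3):774–787, 2016.

[4] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 4, 2010.

[5] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[6] I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.*, 2, 1987.

[7] A. Barvinok. Computing Gaussian and exponential integrals in $\mathbb R^n$. arXiv:2606.23556, 2026.

[8] N. C. Beaulieu and Q. Xie. An optimal lognormal approximation to lognormal sum distributions. *IEEE Trans. Veh. Technol.*, 53(2):479–489, 2004.

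[9] N. Ben Rached, H. Hoel, and J. V. Meo. A fast and accurate numerical method for the left tail of sums of independent random variables. arXiv:2405.01465, 2024.

[10] Z. I. Botev, R. Salomone, and D. Mackinlay. Accurate computation of the distribution of sums of dependent log-normals with applications to the Black–Scholes model. arXiv:1705.03196, 2017.

[11] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

[12] E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.

[13] M. Di Renzo, L. Imbriglio, F. Graziosi, and F. Santucci. Smolyak's algorithm: a simple and accurate framework for the analysis of correlated log-normal power-sums. *IEEE Commun. Lett.*, 13, 2009.

[14] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

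[15] J. B. Epperson. The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. *J. Funct. Anal.*, 87, 1989.

[16] A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. arXiv:1902.02406, 2019.

[17] L. Fenton. The sum of log-normal probability distributions in scatter transmission systems. *IRE Trans. Commun. Syst.*, 8(1):57–67, 1960.

[18] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[19] A. Gulisashvili and P. Tankov. Tail behavior of sums and differences of log-normal random variables. *Bernoulli*, 22(1):444–493, 2016.

[20] P. Harsha, A. Klivans, and R. Meka. An invariance principle for polytopes. arXiv:0912.4884, 2009.

[21] P. J. Laub, S. Asmussen, J. L. Jensen, and L. Rojas-Nandayapa. Approximating the Laplace transform of the sum of dependent lognormals. arXiv:1507.03750, 2015.

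[22] J. Li and T. Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. *Oper. Res. Lett.*, 42, 2014.

[23] C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.*, 22, 2012.

[24] S. Liu. Langevin quasi-Monte Carlo. In *Advances in Neural Information Processing Systems*, 2023.

[25] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30, 2007.

[26] T. Lyons and N. Victoir. Cubature on Wiener space. *Proc. R. Soc. Lond. A*, 460, 2004.

[27] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1, 1991.

[28] M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS*, 119, 2014.

[29] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.*, 8, 1979.

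[30] Q. Wang, A. Katsevich, and S. Tong. Geometry-informed importance sampling for rare events. arXiv:2610.27442, 2026.

[31] F. B. Weissler. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Funct. Anal.*, 32, 1979.
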